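# MINIMAX DYNAMIC SCREENING FOR NESTED HIERARCHICAL BINARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many features a screening method must return, and how many it must examine, in order to retain $s$ relevant features in a hierarchy of $p$ binary features. The features are nested, with no other restriction on their dependence, and the relevant set is closed under taking ancestors. Signal strength is measured by correlation with the response within the parent category, and has known lower bounds on the relevant set and upper bounds off it. Suppose that the depth and the total squared signal bound along each path are $O(\log p)$, that cell counts and the sample are large, and that $s$ is at least a power of $p$. For every such hierarchy we find both minimax quantities up to a factor $p^{o(1)}$, and one top-down ranking attains both.

On a complete $b$-ary hierarchy, each signal need only be a fixed number of standard errors. Above a sharp signal threshold, and for $s$ at most a small power of $p$, the optimal model size is $s^{1+\gamma+o(1)}$ for an explicit $\gamma>0$. If a small fraction of the relevant features may be missed and $\log^2p\ll s\le p^{1-c}$, then $O(s)$ features suffice, but the optimal cost of finding them is $s(\log p)^{\gamma+o(1)}$.

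*Keywords and phrases:* sure screening, hierarchical data, minimax model size, query complexity.

## 1. Introduction

Many prediction problems involve binary features that describe the same observation at several resolutions. Two examples are:

1. *Social media.* A user who comments on a page has also interacted with the topic of that page, and with the broader category containing the topic.
2. *Retail.* A basket that contains a product also contains an item from its product family and from its department.

Fan, Liao, Ryzhov and Zhang (2023) proposed to screen such features from the top down. Their dynamic distance correlation (DDC) algorithm drops a feature, together with its descendants, when its sample correlation with the response falls below a threshold. Under an extinction property, DDC retains all relevant features provided that their correlations are much larger than $\sqrt{\log p/n}$. This is the same order that is required without a hierarchy. Their analysis therefore leaves open how much weaker a signal the hierarchy allows, and how much computation it can save.

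We answer both questions for nested features. Our algorithm accumulates evidence along each path, and abandons a branch only when some stretch of the path is collectively implausible. Nesting makes this legitimate without a model, because the statistics computed within successive parent categories behave like independent variables. We prove three main results, under the regularity conditions of Sections 3 and 5.

First, Theorem 5.2 gives the minimax model size and the minimax number of examined features, up to $p^{o(1)}$. It covers hierarchies of any shape with depth $O(\log p)$, and signal bounds that vary from feature to feature. The lower bounds hold for all adaptive procedures, so working from the top down loses nothing at this precision.

Second, Corollary 5.3 evaluates the answer for a complete $b$-ary hierarchy with constant signal bounds. The factor $\sqrt{\log p}$ disappears from the signal requirement. For sparse problems above a constant signal threshold, the optimal model size is $s^{1/(1-\lambda_*)+o(1)}$, where $\lambda_*$ is the order at which a Rényi divergence equals $\log b$. Below the threshold, a fixed power of $p$ is needed however small a power of $p$ the sparsity is.

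Third, Theorem 5.4 separates model size from computation in the same setting. When $\log^2p\ll s\le p^{1-c}$, a set of size $O(s)$ can capture most relevant features. However, no method finds such a set by examining $O(s)$ features, at any fixed signal strength. We identify the exact power of $\log p$ that is lost.

## 2. Literature Review

Sure screening was introduced by Fan and Lv (2008) and extended to distance correlation by Li, Zhong and Zhu (2012). Ke and Yang (2017) derived rates for the sure-screening model size of particular rankings in linear models, with signals of order $\sqrt{\log p/n}$. The closest work to ours is Fan et al. (2023), from which we take the problem and the idea of extinction. That paper proves no lower bounds. Hierarchical testing (Meinshausen, 2008; Yekutieli, 2008; Shao, Bien and Javanmard, 2021) also proceeds from the top down, but it controls false discoveries, whereas screening controls omissions.

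Constant signal thresholds on trees are known for a *single path* hidden among independent variables. Arias-Castro et al. (2008) found the detection threshold on the binary tree. Berger and Peres (2013) treated general trees by comparing relative entropy with the branching number. The threshold in Corollary 5.3 has the same form.

Searching for one path is the subject of sequential decoding (Jacobs and Berlekamp, 1967; Jelinek, 1969; Arıkan, 1996) and of road tracking (Coughlan and Yuille, 2002). Best-first search comes from this literature, and our equation for $\lambda_*$ is the analog of the equation for its Pareto exponent. For a path, a sufficiently large constant signal gives linear expected cost. Our relevant set can branch or stop anywhere, and Theorem 5.4 shows that linear cost is then impossible. We are not aware of earlier matching bounds for the size or the cost of screening such a set.

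We also use several classical ideas. Our recursion is the CUSUM of Page (1954). Conditioning on successive $2\times2$ tables is the device behind the log-rank test (Mantel, 1966). The quantity $\beta_t$ below is the testing tradeoff of Hoeffding (1965), and the link between the size of a confidence set and testing errors goes back to Pratt (1961).

## 3. Data and Model

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)\in\{0,1\}^{p+1}$. The features form a known forest with $L$ levels. Feature $j$ has parent $\mathcal P(j)$, and top-level features have the artificial parent $0$, with $X_0\equiv1$. The features are *nested*, meaning that $X_j\le X_{\mathcal P(j)}$. Siblings may overlap.

Let $[v]$ consist of $v$ and its ancestors, excluding $0$, and put $[0]=\emptyset$. Let $T_v$ consist of $v$ and its descendants. A set is *rooted* if it contains $[v]$ whenever it contains $v$. A *segment* is a set of consecutive features on some path $[v]$.

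Define
$$\pi_j(x,y)=\mathbb P(X_{\mathcal P(j)}=1,X_j=x,Y=y),\qquad \theta_j=\sqrt{n\,\mathbb P(X_{\mathcal P(j)}=1)}\;\big|\mathrm{corr}(X_j,Y\mid X_{\mathcal P(j)}=1)\big|,$$
with $\theta_j=0$ if the correlation is undefined. For binary variables, absolute correlation equals distance correlation (Fan et al., 2023). Thus $\theta_j$ is the distance correlation within the parent category, measured in standard errors.

We condition on the parent because a nested feature inherits marginal correlation from it:
$$\mathrm{cov}(X_j,Y)=\mathbb P(X_j=1\mid X_{\mathcal P(j)}=1)\,\mathrm{cov}(X_{\mathcal P(j)},Y)+\mathbb P(X_{\mathcal P(j)}=1)\,\mathrm{cov}(X_j,Y\mid X_{\mathcal P(j)}=1).$$
Only the second term reflects a difference between the subcategory and its parent. Marginal correlations are treated in Proposition 5.5.

Fix signal bounds $\mu_j>\nu_j\ge0$ and a minimum count $\tau$.

**Assumption 3.1 (extinction).** There is a rooted set $\mathcal A$ such that:

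(i) for $j\in\mathcal A$, we have $\theta_j\ge\mu_j$ and $\min_{x,y}n\pi_j(x,y)\ge2\tau$;

(ii) for $j\notin\mathcal A$, we have $\theta_j\le\nu_j$.

We call $\mathcal A$ the relevant set. Let $\mathfrak M(s)$ be the class of all nested distributions that satisfy Assumption 3.1 with $|\mathcal A|\le s$. Irrelevant features may be weakly correlated with $Y$ and may be arbitrarily rare.

A *procedure* sees the responses, examines columns of the data in any adaptive and possibly randomized order, and returns a set $\widehat{\mathcal A}$. Its *size* is $|\widehat{\mathcal A}|$. Its *cost* is the number of features that it examines or returns.

## 4. Methodology

Section 4.1 converts each correlation into evidence against relevance. Section 4.2 states the algorithm, and Section 4.3 illustrates it.

### 4.1. Evidence from one feature

Let $N_j(x,y)$ be the count corresponding to $\pi_j(x,y)$, and let $Z_j\ge0$ be the sample version of $\theta_j$. Let $f_\mu$ be the density of the equal mixture of $N(\mu,1)$ and $N(-\mu,1)$. For $0\le\lambda\le1$, put
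$$g_j(z)=\log\frac{f_{\mu_j}(z)}{f_{\nu_j}(z)}=\log\frac{\cosh\mu_jz}{\cosh\nu_jz}-\frac{\mu_j^2-\nu_j^2}2,\qquad \psi_j(\lambda)=\log\int f_{\mu_j}^\lambda f_{\nu_j}^{1-\lambda}.$$
The Rényi divergence is $D_j(\lambda)=-\psi_j(\lambda)/(1-\lambda)$, and its limit $D_j(1)$ is the Kullback–Leibler divergence. Write $a_j=1+\mu_j^2$. A set used as a subscript denotes a sum, as in $D_I=\sum_{j\in I}D_j$.

Given a slack $\zeta>0$, the evidence against $j$ is
$$w_j(\lambda)=(\lambda-1)g_j(Z_j)-\psi_j(\lambda)-\zeta a_j .$$
We set $w_j(\lambda)=\infty$ if some count $N_j(x,y)$ is below $\tau$.

### 4.2. Cumulative screening algorithm

Fix a finite set $\Lambda\subset(0,1)$. Starting from $W_0=R_0=0$, define
$$W_j(\lambda)=\big(W_{\mathcal P(j)}(\lambda)+w_j(\lambda)\big)_+,\qquad R_j=\max\Big\{R_{\mathcal P(j)},\ \max_{\lambda\in\Lambda}W_j(\lambda)\Big\}.$$
Thus $R_j$ is the largest value of $w_I(\lambda)$ over $\lambda\in\Lambda$ and segments $I\subseteq[j]$, including the empty segment.

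**Step 1 (initialization).** Examine the top-level features and make them candidates.

**Step 2 (termination).** Stop if no candidate has $R_j$ at or below a given cutoff.

**Step 3 (selection).** Move a candidate with the smallest $R_j$ into $\widehat{\mathcal A}$.

**Step 4 (expansion).** Examine its children, make them candidates, and go to Step 2.

The output is the set of features whose score $R_j$ is at most the cutoff. The order of selection does not depend on the cutoff, so the algorithm also defines a ranking.

### 4.3. Descriptive example

Take a single $\lambda$ and cutoff $3$. Suppose that the top-level feature 1 has children 2 and 3, that feature 2 has child 4, and that $(w_1,w_2,w_3,w_4)=(2,-3,2,2.5)$. Then $(W_1,W_2,W_3,W_4)=(2,0,4,2.5)$, and the output is $\{1,2,4\}$.

Feature 3 is dropped because it is the second doubtful feature in a row. Feature 4 has more evidence against it individually, but it is kept because its parent cleared the accumulated doubt.

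## 5. Theoretical Analysis

All proofs are in the Appendix. The hierarchy and all parameters may depend on $n$.

**Assumption 5.1.** As $n\to\infty$, we have $p\to\infty$ and $\tau/\log p\to\infty$. For a constant $C_0\ge1$, we have $a_{[v]}\le C_0\log p$ for all $v$.

In particular $L\le C_0\log p$. The last condition restricts the bounds $\mu_j$ only, and the actual signals on $\mathcal A$ may be larger. Put
$$\delta=\max\{(\log p/\tau)^{1/4},\,1/\log p\}\to0.$$

For $t\ge0$ and a segment $I$, define
$$\beta_t(I)=\inf_{0\le\lambda<1}\exp\Big\{\frac{\lambda t}{1-\lambda}-D_I(\lambda)\Big\}\le1,$$
so that $\beta_t(\emptyset)=1$. Informally, this is the chance of keeping an irrelevant segment when a relevant one may be lost only with probability $e^{-t}$. For a rooted set $\mathcal A$, let
$$\Phi_t(\mathcal A)=\sum_{v=1}^p\beta_t([v]\setminus\mathcal A),\qquad \Psi_t(\mathcal A)=\sum_{v=1}^p\beta_t([\mathcal P(v)]\setminus\mathcal A).$$
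Let $\Phi_{t,s}$ and $\Psi_{t,s}$ be their maxima over rooted sets of size at most $s$.

The main theorem concerns missing fewer than $m$ relevant features. Sure screening is the case $m=1$.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds. Let $1\le m\le s\le p$ and $t=\log(s/m)$.*

(i) *Run the algorithm with $\zeta=\delta^{1/3}$, $K=\lceil\delta^{-1/4}\rceil$, $\Lambda=\{1/K,\dots,(K-1)/K\}$ and cutoff $t+4\log\log p$. Uniformly over $\mathfrak M(s)$, with probability tending to one,*
$$|\mathcal A\setminus\widehat{\mathcal A}|<m,\qquad |\widehat{\mathcal A}|\le p^{o(1)}\Phi_t(\mathcal A),\qquad \mathrm{cost}\le p^{o(1)}\Psi_t(\mathcal A).$$

(ii) *Suppose also that $n\ge20L\tau$ and $s/m\ge p^c$ for a fixed $c>0$. For every $\eta>0$ and every procedure, there are distributions in $\mathfrak M(s)$ under which*
$$\mathbb P\big(|\mathcal A\setminus\widehat{\mathcal A}|<m,\ |\widehat{\mathcal A}|\le p^{-\eta}\Phi_{t,s}\big)\to0,$$
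*and distributions in $\mathfrak M(s)$ under which*
$$\mathbb P\big(|\mathcal A\setminus\widehat{\mathcal A}|<m,\ \mathrm{cost}\le p^{-\eta}\Psi_{t,s}\big)\to0.$$

The ranking in (i) does not depend on $s$ or $m$. It therefore attains the minimax tradeoff between omissions and model size throughout the range in (ii). If the signal bounds are only known to belong to a list of $p^{o(1)}$ candidates, alternating among the corresponding rankings multiplies the size by $p^{o(1)}$.

The formula is easy to interpret when $\nu_j=0$. The inequalities $\cosh\lambda x\le\cosh^\lambda x\le2^{1-\lambda}\cosh\lambda x$ give
$$\lambda\mu_j^2/2-\log2\le D_j(\lambda)\le\lambda\mu_j^2/2.\tag{1}$$
Hence $-\log\beta_t(I)$ is within $|I|\log2$ of $\big(\sqrt{\sum_{j\in I}\mu_j^2/2}-\sqrt t\big)_+^2$. Squared signals add along a segment, while the price $t$ of protecting the relevant features is paid once.

We now turn to the **regular setting**. Here Assumption 5.1 holds, $n\ge20L\tau$, and $\mu_j=\mu$ and $\nu_j=\nu$ are constants. There are $b$ top-level features, and each feature above level $L$ has $b$ children, for a fixed $b\ge2$. Write $D=D_j$. If $D(1)>\log b$, define $\lambda_*\in(0,1)$ and $\gamma_*$ by
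$$D(\lambda_*)=\log b,\qquad \gamma_*=\lambda_*/(1-\lambda_*).$$
In the next statement, "optimal" means that any larger exponent is attained with probability tending to one, while for any smaller exponent the worst-case success probability tends to zero.

**Corollary 5.3.** *Consider sure screening in the regular setting.*

(i) *If $s=p^{r+o(1)}$ with $0<r<1$, the optimal size and cost are both $p^{\kappa+o(1)}$, where*
$$\kappa=\inf_{0\le\lambda<1}\Big\{\frac r{1-\lambda}+(1-r)\Big(1-\frac{D(\lambda)}{\log b}\Big)_+\Big\}.$$
*In particular, if $D(1)<\log b$, then $\kappa\ge1-D(1)/\log b>0$ for every $r$.*

(ii) *If $D(1)>\log b$, there is $r_0>0$ such that, whenever $s\to\infty$ and $s\le p^{r_0}$, the optimal size and cost are both $s^{1+\gamma_*+o(1)}$.*

For $\nu=0$, (1) places the critical value of $\mu$ between $\sqrt{2\log b}$ and $\sqrt{2\log 2b}$. It also gives $2\log b\le\lambda_*\mu^2\le2\log2b$. In contrast, the DDC threshold is at least of order $\sqrt{\log p}$ standard errors. It discards a top-level feature with $\theta_j=\mu$, and everything below that feature, with probability tending to one.

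Next we allow a fixed fraction of omissions. Size and cost then have different orders.

**Theorem 5.4.** *In the regular setting, suppose that $D(1)>\log b$, $s/L^2\to\infty$ and $s\le p^{1-c}$ for a fixed $c>0$. Fix $\varepsilon\in(0,1)$ and $\eta>0$.*

(i) *There are a constant $C$ and a top-down procedure such that, uniformly over $\mathfrak M(s)$, with probability at least $1-\varepsilon-o(1)$,*
$$|\mathcal A\setminus\widehat{\mathcal A}|<\varepsilon s,\qquad|\widehat{\mathcal A}|\le Cs,\qquad\mathrm{cost}\le sL^{\gamma_*+\eta}.$$

(ii) *For every procedure with cost at most $sL^{\gamma_*-\eta}$, there are distributions in $\mathfrak M(s)$ with $|\mathcal A|\ge s/2$ and $\mathbb E|\mathcal A\cap\widehat{\mathcal A}|=o(s)$.*

Finally, the factor $\sqrt{\log p}$ can also be removed for the marginal criterion of Fan et al. (2023). Here an eigenvalue condition replaces nesting, and we do not claim a sharp exponent.

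**Proposition 5.5.** *Consider binary features, not necessarily nested, in a forest of depth $O(\log p)$ with at most $b$ top-level features and at most $b$ children per feature. Suppose that $\mathrm{var}(Y)\ge c_0>0$, that $n\min_j\mathrm{var}(X_j)\gg\log^2p$, and that the correlation matrix of the features on each path has eigenvalues at most $C_1$.*

*For each $\eta>0$ there is $\mu_0=\mu_0(\eta,b,c_0,C_1)$ with the following property. Let $\mu\ge\mu_0$ be fixed, and let $\mathcal A$ be rooted with $|\mathcal A|\le s$, where $s\to\infty$. Suppose that $\sqrt n\,\mathrm{dcorr}(X_j,Y)$ is at least $\mu$ on $\mathcal A$ and at most $\mu/4$ elsewhere. Then, with probability tending to one, a top-down procedure retains all of $\mathcal A$ at cost at most $s^{1+\eta}$.*

The eigenvalue condition holds for nested features with $\mathbb P(X_j=1\mid X_{\mathcal P(j)}=1)\le q_0<1$, since features $k$ levels apart on a path then have correlation between $0$ and $q_0^{k/2}$.

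## 6. Conclusion

For nested binary features with a rooted relevant set, a hierarchy reduces both the signal strength and the computation needed for screening. We have determined both gains at the level of exponents, and a cumulative top-down ranking attains them.

The results are asymptotic, and we report no numerical experiments. They require large cell counts for the relevant features. Like other screens based on one table per feature, they do not cover features whose effect is invisible in that table.

## Appendix A: Technical Proofs

Throughout, $n$ is large and $\xi$ denotes a standard normal variable. Constants $C$ may change from line to line but do not depend on $n$, the feature or the distribution. A probability is *negligible* if it is uniformly smaller than every fixed power of $1/p$. We often use $\delta^4\tau\ge\log p$.

### A.1. Gaussian calculations

The function $g_j$ is even, nondecreasing in $|z|$ and $\mu_j$-Lipschitz. It satisfies $-a_j/2\le g_j(z)\le\mu_j|z|$. Moreover,
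$$e^{\psi_j(\lambda)}=\mathbb Ee^{\lambda g_j(\nu_j+\xi)}=\mathbb Ee^{(\lambda-1)g_j(\mu_j+\xi)}\in[e^{-a_j/2},1].$$

Let $z$ have the tilted density $f_{\mu_j}^\lambda f_{\nu_j}^{1-\lambda}e^{-\psi_j(\lambda)}$, and put $\bar\mu=\lambda\mu_j+(1-\lambda)\nu_j$. Since $e^{x}/2\le\cosh x\le e^x$ for $x\ge0$, the density of $|z|$ is at most four times the $N(\bar\mu,1)$ density. Hence
$$\mathbb E(|z|-\bar\mu)^2\le4,\qquad 0<\psi_j''(\lambda)=\mathrm{var}\,g_j(z)\le4a_j.\tag{2}$$

**Lemma A.1.** *The function $D_I$ is nondecreasing and $2a_I$-Lipschitz. If $H\ge a_I$ and $0\le t'<t\le t'+H$, then*
$$\log\beta_t(I)\le\log\beta_{t'}(I)+3\sqrt{H(t-t')}.$$

*Proof.* Since $\psi_I(1)=0$, the value $D_I(\lambda)$ is the average of $\psi_I'$ over $[\lambda,1]$. The first claim follows from (2).

For the second, let $u=\sqrt{(t-t')/H}$. Given $\lambda$, use $\min(\lambda,1-u)$ in the definition of $\beta_t$. This gives
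$$\log\beta_t(I)\le\frac{\lambda t'}{1-\lambda}-D_I(\lambda)+\frac{t-t'}u+2Hu.$$
Take the infimum over $\lambda$. ∎

**Lemma A.2.** *Let $t>0$ and $H\ge\max(a_I,1)$. There is a set $F\subseteq\mathbb R^I$, of standard Gaussian measure $f\ge e^{-t-5\sqrt H}$, on which*
$$\sum_{j\in I}\xi_j^2\le64H,\qquad\sum_{j\in I}g_j(\mu_j+\xi_j)\le\log\frac f{\beta_t(I)}+9\sqrt H .$$

*Proof.* The case $I=\emptyset$ is trivial. Write $S=\sum_{j\in I}g_j(\mu_j+\xi_j)$ and $\psi=\psi_I$. The function $k(\lambda)=-\psi(\lambda)-(1-\lambda)\psi'(\lambda)$ is continuous, with $k(1)=0$. Take $\lambda=0$ if $k(0)\le t$, and otherwise choose $\lambda\in(0,1)$ with $k(\lambda)=t$. In both cases, substituting this $\lambda$ in the definition of $\beta_t$ gives
$$\log\beta_t(I)\le-k(\lambda)-\psi'(\lambda).\tag{3}$$

Tilt the Gaussian law by $e^{(\lambda-1)S-\psi(\lambda)}$. By (2), under the tilted law $S$ has mean $\psi'(\lambda)$ and variance at most $4H$, and $\mathbb E\xi_j^2\le16a_j$. The set
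$$F=\Big\{|S-\psi'(\lambda)|\le4\sqrt H,\ \sum_{j\in I}\xi_j^2\le64H\Big\}$$
therefore has tilted probability at least $1/2$. Undoing the tilt gives $f\ge e^{-k(\lambda)-5\sqrt H}$. Together with $k(\lambda)\le t$ and (3), this proves the lemma. ∎

### A.2. Evidence along a nested path

We use the following consequence of Feller (1943). If $S$ is a sum of independent centered variables bounded by $B$, and $\mathrm{var}\,S=1$, then
$$\Big|\log\frac{\mathbb P(S>x)}{\mathbb P(\xi>x)}\Big|\le CB(1+x^3)\qquad\text{for }0\le x\le c_1/B,$$
provided that $B$ is small. Here $C$ and $c_1$ are universal.

Let $\xi$ be the standard normal variable obtained from $S$ by the randomized quantile transform. Applying the display to $S$ and $-S$ gives the usual coupling bound $|S-\xi|\le CB(1+\xi^2)$ for $|\xi|\le c_2/B$ (see Mason and Zhou, 2012). If $B=O(\tau^{-1/2})$, it follows that
$$|S-\xi|\le C\delta(1+|\xi|)\qquad\text{whenever }|\xi|\le\delta\sqrt\tau.\tag{4}$$

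Let $G_j$ be the event that
$$|N_j(x,y)-n\pi_j(x,y)|\le\delta\max\{n\pi_j(x,y),\tau\}$$
for all four cells, and let $G=\bigcap_jG_j$. Bernstein's inequality gives $\mathbb P(G^c)\le8pe^{-\delta^2\tau/3}$, which is negligible. Let $\mathcal F_j$ be generated by the responses and the columns of the strict ancestors of $j$.

**Lemma A.3.** *Suppose that $\min_{x,y}n\pi_j(x,y)\ge\tau/2$. There is a variable $\xi$, standard normal given $\mathcal F_j$, such that on $G_j\cap\{|\xi|\le\delta\sqrt\tau\}$,*
$$\big|Z_j-|\theta_j+\xi|\big|\le C\delta(1+\theta_j+|\xi|).$$

*Proof.* Let $n_y$ count the rows with $X_{\mathcal P(j)}=1$ and $Y=y$, and let $\bar n_y=\mathbb En_y$. Put
$$q_y=\mathbb P(X_j=1\mid X_{\mathcal P(j)}=1,Y=y),\qquad q=\mathbb P(X_j=1\mid X_{\mathcal P(j)}=1).$$
By nesting, all ancestors of $j$ equal one in these rows. Hence, given $\mathcal F_j$, the counts $N_j(1,y)$ are independent $\mathrm{Bin}(n_y,q_y)$ variables. We may assume that $|n_y/\bar n_y-1|\le2\delta$, since otherwise $G_j$ fails.

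With hats denoting sample proportions, define
$$\omega^2=\sum_y\frac{q(1-q)}{\bar n_y},\qquad\hat\omega^2=\sum_y\frac{\hat q(1-\hat q)}{n_y},\qquad\omega_c^2=\sum_y\frac{q_y(1-q_y)}{n_y}.$$
Then $\theta_j=|q_1-q_0|/\omega$ and $Z_j=|\hat q_1-\hat q_0|/\hat\omega$. By symmetry assume $q_1\ge q_0$, and put $S=(\hat q_1-\hat q_0-q_1+q_0)/\omega_c$. Then
$$Z_j=\frac\omega{\hat\omega}\,\Big|\theta_j+\frac{\omega_c}\omega S\Big|.\tag{5}$$
Given $\mathcal F_j$, the sum $S$ has variance one and summands bounded by $\max_y\{n_yq_y(1-q_y)\}^{-1/2}=O(\tau^{-1/2})$. Thus (4) applies. On $G_j$ we have $\omega/\hat\omega=1+O(\delta)$.

It remains to control $\omega_c/\omega$. Let $\varrho$ be one of the ratios $q_y/q$ or $(1-q_y)/(1-q)$. The number $\theta_j^2$ is Pearson's statistic for the table $n\pi_j$. Keeping only the cell corresponding to $\varrho$ gives
$$\theta_j^2\ge\frac\tau2\Big(\varrho-2+\frac1\varrho\Big)\ge\frac\tau2(\sqrt\varrho-1)^2.$$
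For each $y$, the two ratios lie on opposite sides of one, so their product lies between them. Therefore
$$|\omega_c/\omega-1|\le C(\delta+\theta_j/\sqrt\tau).\tag{6}$$
On the stated event $|S|\le C\delta\sqrt\tau$. Substituting (4) and (6) in (5) completes the proof. ∎

**Lemma A.4.** *Let $\zeta\ge\delta^{1/3}$, $0<\lambda<1$ and $t\ge0$. For every segment $I$,*
$$\mathbb P(w_I(\lambda)>t,\ G)\le e^{-t-\zeta|I|/2}\qquad\text{if }I\subseteq\mathcal A,\tag{7}$$
$$\mathbb P(w_I(\lambda)\le t,\ G)\le\exp\Big\{\frac{\lambda t+\zeta a_I}{1-\lambda}-D_I(\lambda)\Big\}\qquad\text{if }I\cap\mathcal A=\emptyset.\tag{8}$$

*Proof.* We first treat one feature $j$, and drop its index from $g,\psi,a,\theta,\mu,\nu$ and $Z$. With $\xi$ from Lemma A.3, put
$$U=|\theta+\xi|,\qquad M=2\sqrt{a/\delta},\qquad E=\{|\xi|\le M/2\}.$$
Then $M\le\delta\sqrt\tau$ and $\mathbb P(E^c\mid\mathcal F_j)\le2e^{-a/(2\delta)}$.

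*Relevant features.* Let $j\in\mathcal A$. On $G_j$ all counts are at least $\tau$. On $G_j\cap E$, Lemma A.3 and $\theta\le U+|\xi|$ give $Z\ge(1-C\delta)U-C\delta M$. Hence $Z\wedge M\ge U\wedge M-C\delta M$, and
$$g(Z)\ge g(U\wedge M)-C\sqrt\delta\,a.$$
The variable $U$ is stochastically larger than $|\mu+\xi|$, which is at most $M$ on $E$. Also $e^{(\lambda-1)g}\le e^{a/2}$ everywhere. Consequently,
$$\mathbb E\big[e^{(\lambda-1)g(Z)}1_{G_j}\mid\mathcal F_j\big]\le e^{C\sqrt\delta a}\big(e^{\psi(\lambda)}+4e^{a/2-a/(2\delta)}\big)\le e^{\psi(\lambda)+\zeta a/2}.\tag{9}$$

*Irrelevant features.* Let $j\notin\mathcal A$. If some expected count is below $\tau/2$, then $w_j=\infty$ on $G_j$. Otherwise Lemma A.3 gives $g(Z)\le g(U)+C\sqrt\delta a$ on $G_j\cap E$, and $U$ is stochastically smaller than $|\nu+\xi|$.

On all of $G_j$, (5) and (6) give $g(Z)\le2\mu(\mu+|S|)$. The summands of $4\mu S$ are bounded by one, so $\mathbb E[e^{4\mu|S|}\mid\mathcal F_j]\le2e^{16\mu^2}$. By Cauchy–Schwarz, $G_j\cap E^c$ contributes at most $2e^{10a-a/(4\delta)}$ to the conditional expectation of $e^{\lambda g(Z)}$. Thus
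$$\mathbb E\big[e^{\lambda g(Z)}1_{G_j}1\{w_j<\infty\}\mid\mathcal F_j\big]\le e^{\psi(\lambda)+\zeta a/2}.\tag{10}$$

*Segments.* Put $\gamma=\lambda/(1-\lambda)$. By (9), a relevant feature satisfies
$$\mathbb E[e^{w_j}1_{G_j}\mid\mathcal F_j]\le e^{-\zeta/2}.$$
By (10), an irrelevant feature satisfies
$$\mathbb E[e^{-\gamma w_j}1_{G_j}\mid\mathcal F_j]\le\exp\{-D_j(\lambda)+\zeta a_j/(1-\lambda)\}.$$
The corresponding factors for the ancestors of $j$ are $\mathcal F_j$-measurable. Conditioning successively from the bottom of $I$ and applying Markov's inequality proves (7) and (8). ∎

### A.3. Proof of Theorem 5.2(i)

Write $t_1=t+4\log\log p$. Each path contains at most $L^2$ nonempty segments. By (7),
$$\mathbb E\big[|\mathcal A\setminus\widehat{\mathcal A}|1_G\big]\le sKL^2e^{-t_1}=o(m).$$

If $v$ is selected, then $w_I(\lambda)\le t_1$ for $I=[v]\setminus\mathcal A$ and every $\lambda\in\Lambda$. Round any $\lambda\in[0,1)$ down to a multiple of $1/K$. This decreases $\lambda/(1-\lambda)$, and decreases $D_I$ by at most $2a_I/K$. Apply (8) at the rounded value, or the trivial bound $1$ if that value is zero. By Lemma A.1 and $K\zeta\to0$,
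$$\mathbb P(v\in\widehat{\mathcal A},G)\le e^{(K\zeta+2/K)C_0\log p}\beta_{t_1}(I)\le p^{o(1)}\beta_t(I).$$

A feature is examined only if it is at the top level or its parent is selected. Summing over $v$ bounds the expected size and cost on $G$ by $p^{o(1)}\Phi_t(\mathcal A)$ and $p^{o(1)}\Psi_t(\mathcal A)$. Markov's inequality gives all three claims. ∎

### A.4. A least favorable family

Assume $n\ge20L\tau$. Let $q=1-1/(2L)$, so that $q^L\ge1/2$, and let $d_j\in\{1,\dots,L\}$ be the level of $j$. Given a rooted set $\mathcal A$ and signs $\sigma_j\in\{\pm1\}$, put
$$u_j=\begin{cases}(1+\delta)\mu_j,&j\in\mathcal A,\\(1-\delta)\nu_j,&j\notin\mathcal A,\end{cases}\qquad h_j=u_j\sqrt{\frac{q(1-q)}{nq^{d_j-1}}}\le\frac{u_j}{\sqrt{nL}}.$$

Let $Y$ be a fair coin, and generate the features from the top down with independent randomness. Set $X_j=0$ if its parent is zero. Otherwise let $X_j=1$ with probability $q+(2Y-1)\sigma_jh_j$.

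Assumption 5.1 and Cauchy–Schwarz give $h_{[v]}=O(\delta^2)$ and $h_j/(1-q)=O(\delta^2)$. Every cell probability is therefore within a factor $1+O(\delta^2)$ of its value when all $h_j$ vanish, and that value is at least $1/(8L)$. Hence all expected counts exceed $2\tau$, and $\theta_j=u_j(1+O(\delta^2))$. Assumption 3.1 holds with relevant set $\mathcal A$.

Now let the signs be independent fair coins, and allow $\mathcal A$ to be random and independent of them. After averaging over the signs, the data columns form a Markov chain on the forest, given $\mathcal A$ and the responses. The transition law at $j$ depends on $\mathcal A$ only through whether $j\in\mathcal A$. Let $\ell_j$ be the log likelihood ratio of the relevant transition to the irrelevant one. It is a function of the responses and of columns $j$ and $\mathcal P(j)$.

**Lemma A.5.** *There are independent standard normal variables $\xi_1,\dots,\xi_p$, independent of $\mathcal A$, and an event $G^*$ with negligible complement, with the following property. For $I,t,H,F,f$ as in Lemma A.2, on the event $G^*\cap\{I\subseteq\mathcal A\}\cap\{(\xi_j)_{j\in I}\in F\}$,*
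$$e^{\ell_I}\le e^{9\sqrt H+C\delta H}\,\frac f{\beta_t(I)}.\tag{11}$$
*Each $\xi_j$ is a function of the responses, columns $j$ and $\mathcal P(j)$, the sign $\sigma_j$, the indicator of $j\in\mathcal A$, and an auxiliary uniform variable.*

*Proof.* For rows $i$ in the parent category of $j$, put
$$e_i=\frac{(2Y_i-1)(X_{ij}-q)}{\sqrt{nq^{d_j}(1-q)}}=O(\tau^{-1/2}),\qquad V_j=\sum_ie_i.$$
Relative to independent Bernoulli$(q)$ draws, the transition with strength $u$ and sign $\sigma$ has density $\prod_i(1+\sigma ue_i)$.

On $G_j$ we have $\sum_ie_i^2=1+O(\delta)$. For both possible values of $u$, we also have $ue_i=O(\delta^2)$. Expanding the logarithm shows that the density averaged over $\sigma$ is $\cosh(uV_j)\exp\{-u^2/2+O(\delta a_j)\}$. Hence
$$\ell_j\le g_j(V_j)+C\delta(a_j+\mu_j|V_j|).$$

Generate the columns one at a time from the top down. Let $\xi_j$ be the randomized normal quantile transform of $\sigma_jV_j$, conditional on $\mathcal A$, the signs and everything generated earlier. These variables have the asserted independence and measurability.

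Let $G^*=G\cap\{\max_j|\xi_j|\le\delta\sqrt\tau\}$, whose complement is negligible. For $j\in\mathcal A$, on $G_j$, the conditional mean of $\sigma_jV_j$ is $\mu_j(1+O(\delta))$ and its conditional variance is $1+O(\delta)$. By (4), on $G^*$,
$$|\sigma_jV_j-\mu_j-\xi_j|\le C\delta(\sqrt{a_j}+|\xi_j|).$$
It follows that $\ell_j\le g_j(\mu_j+\xi_j)+C\delta(a_j+\xi_j^2)$. Sum over $I$ and apply Lemma A.2. ∎

### A.5. Proof of Theorem 5.2(ii)

We plant many relevant paths. Some of them produce unusually weak evidence, and we show that a procedure with a small budget misses most of these. The two claims are proved together, using the following notation.

| | $\Xi$ | $J_v$ | Event $E_v$ |
|---|---|---|---|
| Size | $\Phi_{t,s}$ | $[v]$ | $v$ is returned |
| Cost | $\Psi_{t,s}$ | $[\mathcal P(v)]$ | some feature in $T_v$ is examined or returned |

In the cost case, $E_v$ is determined by the responses, the procedure's own randomness and the columns outside $T_v$. Indeed, the procedure sees nothing else before it first enters $T_v$.

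Modify the procedure so that it stops and returns $\emptyset$ instead of exceeding the budget $p^{-\eta}\Xi$. It suffices to show that the modified procedure misses at least $m$ features with probability tending to one.

If $\Xi\le sp^{\eta/2}$, the budget is below $s-m$, and any member of the family in Section A.4 with $|\mathcal A|=s$ proves the claim. Assume from now on that $\Xi>sp^{\eta/2}$.

*Step 1: a base set.* Put $k=\lfloor s/(4L)\rfloor\to\infty$. Split a rooted set attaining $\Xi$ into $O(L)$ groups of at most $k$ features, and close each group under taking ancestors. For each $v$, one of these closures has the same intersection with $J_v$ as the original set. Hence there are a rooted set $\mathcal A_0$ with $|\mathcal A_0|\le s/4$, and a level $V_0$ of the hierarchy, such that
$$\Gamma:=\sum_{v\in V_0}x_v\ge\frac{\Xi}{CL^2}\ge s,\qquad\text{where } x_v=\beta_t(J_v\setminus\mathcal A_0).$$

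Call $u$ *heavy* if $\sum_{v\in V_0\cap T_u}x_v>\Gamma/k$. The heavy features form a rooted set with at most $k$ members per level. Add them to $\mathcal A_0$ to obtain $\mathcal A_1$, so that $|\mathcal A_1|\le s/2$.

Let $V=V_0\setminus\mathcal A_1$. Since $x_v\le1$, we have $\sum_{v\in V}x_v\ge\Gamma/2$. Put $I_v=J_v\setminus\mathcal A_1$. Shortening a segment increases $\beta_t$, so $\beta_t(I_v)\ge x_v$.

*Step 2: planting.* The complement of $\mathcal A_1$ is a disjoint union of maximal subtrees $T_u$, whose roots are not heavy. Call these subtrees *slots*. Independently in each slot, choose at most one feature of $V$, choosing $v$ with probability $kx_v/(2\Gamma)$. Each slot is left empty with probability at least $1/2$.

Let $\mathcal A$ be the union of $\mathcal A_1$ and the paths $[v]$ to the chosen features. Generate the data as in Section A.4. The number of chosen features is a sum of independent indicators with mean in $[k/4,k/2]$. With probability tending to one it is at most $k$, and then $|\mathcal A|\le s$.

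*Step 3: hidden features.* Fix $\epsilon\in(0,c/2)$ with $3\sqrt{2C_0\epsilon}<\eta$. Put
$$t'=t-2\epsilon\log p>0,\qquad H=C_0\log p,\qquad\rho=(m/s)p^\epsilon.$$
Let $F_v$ and $f_v$ be given by Lemma A.2 for $I_v$, $t'$ and $H$. Then $f_v\ge\rho$.

Call $v$ *hidden* if it is chosen, $(\xi_j)_{j\in I_v}\in F_v$, and an independent coin with success probability $\rho/f_v$ succeeds. Different slots use disjoint sets of the $\xi_j$. The number of hidden features is therefore a sum of independent indicators with mean at least $\rho k/4=mp^{\epsilon-o(1)}$. It exceeds $\rho k/8$ with probability tending to one.

*Step 4: change of measure.* Condition on the choices in all other slots. The likelihood ratio of "$v$ is chosen" to "its slot is empty" is $e^{\ell_{I_v}}$. In the size case this is the ratio for all the data. In the cost case it is the ratio for the data outside $T_v$, which is all that $E_v$ requires. By (11) and Lemma A.1,
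$$\begin{aligned}\mathbb P(v\text{ hidden},G^*,E_v)&\le\frac{kx_v}{2\Gamma}\cdot\frac\rho{f_v}\cdot\frac{p^{o(1)}f_v}{\beta_{t'}(I_v)}\;\mathbb P(E_v\mid\text{slot empty})\\&\le\frac{\rho k}\Gamma\,p^{3\sqrt{2C_0\epsilon}+o(1)}\,\mathbb P(E_v).\end{aligned}$$

The subtrees $T_v$, $v\in V$, are disjoint. Hence $\sum_{v\in V}1_{E_v}\le p^{-\eta}\Xi\le CL^2p^{-\eta}\Gamma$. On $G^*$, the expected number of hidden features for which $E_v$ occurs is thus $o(\rho k)$.

Every other hidden feature is relevant and is missed. So, with probability tending to one, $|\mathcal A|\le s$ and at least $\rho k/16\ge m$ relevant features are missed. The same conclusion then holds conditionally on some realization of $\mathcal A$ and the signs with $|\mathcal A|\le s$. That realization defines a member of $\mathfrak M(s)$. ∎

### A.6. Proof of Corollary 5.3

Write $\beta_t(k)$ for the value of $\beta_t$ on a segment of length $k$. In the variable $\gamma=\lambda/(1-\lambda)$, the divergence becomes
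$$\widetilde D(\gamma)=-(1+\gamma)\,\psi\Big(\frac\gamma{1+\gamma}\Big).$$
This function is strictly increasing. It is concave because $\psi$ is convex.

(i) We have $\Phi_{t,s}\le\Psi_{t,s}\le b(1+\Phi_{t,s})$. For any rooted $\mathcal A$ of size at most $s$, at most $\min\{(s+1)b^k,p\}$ features $v$ satisfy $|[v]\setminus\mathcal A|=k$. If $\mathcal A$ consists of as many complete top levels as possible, this bound is attained up to a constant for all $k$ up to the remaining depth $(1-r+o(1))L$.

Since $\beta_t(k)$ decreases in $k$, taking $t=\log s$ gives
$$\frac{\log\Phi_{t,s}}{\log p}\to\max_{0\le x\le1-r}\ \inf_{\gamma\ge0}\Big\{r(1+\gamma)+x\Big(1-\frac{\widetilde D(\gamma)}{\log b}\Big)\Big\}.$$
The expression is affine in $x$, which ranges over a compact interval, and is continuous and convex in $\gamma$. The minimax theorem allows us to exchange the two operations, and the result is $\kappa$. Theorem 5.2 now applies. The last assertion of (i) follows from $D(\lambda)\le D(1)$.

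(ii) For the upper bound, take $\Lambda=\{\lambda\}$ with $\lambda>\lambda_*$. Fix $\zeta>0$ so small that $D(\lambda)-\zeta(1+\mu^2)/(1-\lambda)>\log b$. Since $W_v\ge w_{[v]\setminus\mathcal A}$, summing (8) over $v$ gives a convergent geometric series:
$$\mathbb E\big[\#\{v:W_v(\lambda)\le t\}\,1_G\big]\le Cse^{\gamma t}\qquad\text{for all }t\ge0.\tag{12}$$

The set $\mathcal A$ contains at most $s$ segments of each length. With cutoff $t$, (7) therefore bounds the probability of any omission by $Cse^{-t}+\mathbb P(G^c)$. Take $t=\log s+\log\log s$ and $\lambda$ close to $\lambda_*$. The size bound follows from (12), and the cost is at most $b(1+|\widehat{\mathcal A}|)$.

For the lower bound, let $k_*=1/\widetilde D'(\gamma_*)$. By concavity, $\gamma-k_*\widetilde D(\gamma)$ is minimized at $\gamma_*$. Since $\widetilde D$ is bounded,
$$b^k\beta_t(k)=e^{\gamma_*t+O(1)}\qquad\text{when }k=k_*t+O(1).\tag{13}$$

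Keep only the top $L'=\lceil\log_bs+k_*\log s\rceil+1$ levels, and set all deeper features to zero. This is possible when $s\le p^{r_0}$ and $r_0$ is small. The truncated hierarchy has between $s$ and $s^{O(1)}$ features and satisfies the hypotheses of Theorem 5.2(ii). By (13) and the count in (i), its value of $\Phi_{\log s,s}$ is at least a constant times $s^{1+\gamma_*}$. Theorem 5.2(ii) completes the proof. ∎

### A.7. Proof of Theorem 5.4

(i) Use the parameters that led to (12), with $\gamma<\gamma_*+\eta$ and cutoff $t_1=\log L+\log\log L$. Among the selected features, return those with $W_v(\lambda)\le t_0$, where $t_0$ is a large constant.

By (7), on $G$ each relevant feature is lost with probability at most $CLe^{-t_1}+Ce^{-t_0}$. By (12), the expected size on $G$ is at most $Cse^{\gamma t_0}$, and the expected cost on $G$ is at most $Cs(L\log L)^\gamma$. Markov's inequality proves the claim.

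(ii) We choose a relevant set with many dead ends, in which a typical path also crosses many stretches of weak evidence. We may assume $\eta<\gamma_*$.

*Step 1: the random relevant set.* Put $L_0=\lfloor cL/2\rfloor$ and $J=\lfloor3s/(4L_0)\rfloor$. Choose $J$ features on the first level that contains at least $J$ features. Call them generation zero, and make them and their $O(J)$ ancestors relevant. At least $L_0$ further levels remain, since $s\le p^{1-c}$.

For $L_0$ generations, let each relevant feature independently have $0$, $1$ or $2$ relevant children, with probabilities $\alpha$, $1-2\alpha$ and $\alpha$. These children are chosen uniformly. The small constant $\alpha>0$ is fixed below. Generate the data as in Section A.4.

The branching process is critical, so each generation has expected size $J$. Also $\mathrm{var}|\mathcal A|=O(JL_0^3)=o(s^2)$. Hence $|\mathcal A|/s\to3/4$ in probability.

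*Step 2: hidden stretches.* Put $\epsilon=\eta/(2\gamma_*)$, $t=(1-\epsilon)\log L$ and $k=\lceil k_*t\rceil$. Consider features $v$ in generations $k,2k,\dots$ up to $L_0$. Let $u(v)$ be the ancestor $k$ levels above $v$, and let $I_v$ consist of the $k-1$ features strictly between them. Take $F$ and $f$ from Lemma A.2 with $H=k(1+\mu^2)$.

Call $v$ *hidden* if the following all hold:

- $u(v)\in\mathcal A$;
- each of $u(v),\dots,\mathcal P(v)$ has the next feature on the path to $v$ as its only relevant child;
- $(\xi_j)_{j\in I_v}\in F$.

Given $v\in\mathcal A$, this event has probability $\rho=(1-2\alpha)^kf$. Choose $\alpha$ so small that $\rho\ge L^{-1+\epsilon/2}$.

*Step 3: few hidden stretches are crossed.* Let $E_v$ be the event that a feature in $T_v$ is examined or returned. Let $B_v$ be the event that $u(v)$ is relevant but has no relevant child.

Compare the configuration in the first two conditions above with $B_v$, holding $\mathcal A\setminus T_{u(v)}$ fixed. Outside $T_v$ they differ only on $I_v$, so the likelihood ratio for the data outside $T_v$ is $e^{\ell_{I_v}}$. Their prior odds are $((1-2\alpha)/b)^k/\alpha$. By (11) and (13),
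$$\mathbb P(v\text{ hidden},G^*,E_v)\le\frac{(1-2\alpha)^k}{\alpha b^k}\cdot\frac{L^{o(1)}f}{\beta_t(k-1)}\,\mathbb P(B_v\cap E_v)\le\rho L^{-\gamma_*+\eta/2+o(1)}\,\mathbb P(B_v\cap E_v).$$

The subtrees $T_v$ for which $B_v$ occurs are disjoint. Therefore $\sum_v1_{B_v\cap E_v}$ is at most the cost. Absorbing the negligible term $p\,\mathbb P((G^*)^c)$, we obtain
$$\sum_v\mathbb P(v\text{ hidden},E_v)\le\rho sL^{-\eta/2+o(1)}.\tag{14}$$

*Step 4: most relevant features lie below many hidden stretches.* Let $Q_z$ be the number of hidden features in $[z]$. If $z$ is returned, then $E_v$ occurs for every $v\in[z]$. Given $v\in\mathcal A$, the set $\mathcal A\cap T_v$ is independent of the event $\{v\text{ hidden}\}\cap E_v$, and has expected size at most $L_0+1$. Hence (14) gives
$$\mathbb E\sum_{z\in\mathcal A\cap\widehat{\mathcal A}}Q_z\le(L_0+1)\,\rho sL^{-\eta/2+o(1)}.$$

Given that a feature $z$ in generation $i$ is relevant, $Q_z$ has the $\mathrm{Bin}(\lfloor i/k\rfloor,\rho)$ distribution. Put $Q=\rho L_0/(4k\log L)\to\infty$. For $i\ge L_0/\log L$, the mean is at least $2Q$, so $\mathbb P(Q_z<Q\mid z\in\mathcal A)=o(1)$ uniformly. The expected number of relevant features above these generations is $O(s/\log L)$. Consequently,
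$$\mathbb E|\mathcal A\cap\widehat{\mathcal A}|\le o(s)+\frac{(L_0+1)\rho sL^{-\eta/2+o(1)}}Q=o(s).$$

Since $\mathbb P(s/2\le|\mathcal A|\le s)\to1$, some realization of $\mathcal A$ and the signs has the required properties. ∎

### A.8. Proof of Proposition 5.5

Run the recursion of Section 4.2 with a single increment per feature. Set $w_j=1$ if $\sqrt n\,\widehat{\mathrm{dcorr}}(X_j,Y)<\mu/2$, and $w_j=-1$ otherwise. Call $j$ an *error* if $w_j=1$ and $j\in\mathcal A$, or if $w_j=-1$ and $j\notin\mathcal A$.

Let $\tilde X_j$ and $\tilde Y$ be standardized by their population moments, and put $S_j=n^{-1/2}\sum_i\tilde X_{ij}\tilde Y_i$. Apply Bernstein's inequality to the sample means. On an event $G'$ with probability tending to one,
$$\sqrt n\,\widehat{\mathrm{dcorr}}(X_j,Y)=(1+o(1))|S_j|+o(1)$$
uniformly in $j$. On $G'$, an error at $j$ therefore implies $|S_j-\mathbb ES_j|\ge\mu/5$.

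Let $U$ be a subset of a path. For any choice of signs, $\sum_{j\in U}\pm(S_j-\mathbb ES_j)$ is a sum of $n$ independent terms that are uniformly $o(1)$. Its variance is at most $C_1|U|/c_0$. Apply Bernstein's inequality and a union bound over the signs. The probability that $G'$ holds and all members of $U$ are errors is at most $\epsilon^{|U|}$, where $\epsilon=2e^{-c_3\mu^2}$ and $c_3=c_3(c_0,C_1)>0$.

A relevant segment of length $k$ with $w_I>t$ contains at least $(k+t)/2$ errors. An irrelevant one with $w_I\le t$ contains at least $(k-t)/2$ errors. On $G'$, these events have probabilities at most $2^k\epsilon^{(k+t)/2}$ and $2^k\epsilon^{(k-t)_+/2}$, respectively.

Take $\mu_0$ so large that $2b\sqrt\epsilon\le1/2$, and sum over segments as in Section A.6. With cutoff $t$, on $G'$, the probability of an omission is at most $s\epsilon^{t/2}$ and the expected cost is at most $Cs(2b)^t$. Choose $t=\eta\log s/(2\log2b)$, and increase $\mu_0$ so that $s\epsilon^{t/2}\to0$. Markov's inequality completes the proof. ∎
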